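# Exact Worst-case Order of Linear Gain-scheduled Leader-follower Protocols under Weak or Matched Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many controller states $N$ identical linear parameter varying agents, with $p$ inputs each, need in order to track a leader under uncertain norm-bounded coupling. A single agent is assumed stabilizable by scheduled state feedback at a given positive rate of parameter variation. The protocols are linear and gain-scheduled, use only the sum of relative states at each node, and must be internally exponentially stabilizing.

For every communication graph in which the leader reaches all followers, the least total order that works for all such agents is $p(N-\omega)$ if the coupling is weak and matched, $p(N-N_0)$ if it is weak, and $pN$ if it is matched. Here $\omega$ is the largest number of followers none of which reaches another, and $N_0$ counts the followers that listen only to the leader. The lower bounds use a complete coupling graph and agents whose dimension grows linearly with $N$. On a chain of single-input agents, six states and one coupling edge already force order $N-1$.

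## 1 Introduction

For identical time-invariant agents, a Riccati design for one agent yields a static consensus protocol on any network with a spanning tree [3]. Cheng and Ugrinovskii [1], extending [2], carried this principle over to parameter varying agents that are physically coupled to each other and to the leader. Their protocol is a gain schedule with no internal state. Their hypothesis is a quadratic certificate, consisting of linear matrix inequalities at several design points and a bound on the rate of the parameter.

Quadratic certificates are conservative for parameter varying systems. It is therefore natural to try to improve [1] by assuming only that one agent can be stabilized at the given rate, and that the coupling is weak compared with the resulting closed-loop gain. Under this assumption, a network whose followers listen only to the leader needs no controller states. We show that every other communication graph needs them in the worst case, and we find the exact number. We also treat matched coupling, which enters through the input channels.

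| Coupling | Least total order that suffices for all agents |
|---|---|
| weak and matched | $p(N-\omega)$ |
| weak | $p(N-N_0)$ |
| matched, of any strength | $pN$ |

The lower bounds hold for linear gain-scheduled protocols that use the same measurements as [1]. The gains may be arbitrarily large and may differ between nodes, and the states may be distributed among the followers in any way.

The value of controller memory has mostly been studied for a single plant. It gives no advantage in state-feedback $H_\infty$ control [4]. Without a quadratic certificate, static linear feedback can fail [5], and polyhedral Lyapunov functions lead to dynamic linear compensators [6]. Recent work shows that switched systems need no memory if nonlinear feedback is allowed [7]. It also shows that linear dynamic state feedback can co-stabilize plants that static feedback cannot, without determining the memory required in general [8].

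For networks, the closest results we know are of three kinds. Near-optimal decentralized $H_\infty$ controllers can require unbounded order [9]. Heterogeneous agents require an internal model [10], which identical agents already contain. Necessary conditions for consensus under static gains appear in [11, 12]. We know of no published result that determines the order needed in the setting of [1] as a function of the communication graph.

Our upper bound uses a linear form of integral sliding mode control [13]. The main contribution is the lower bound, which counts fast closed-loop modes in two ways. First, robustness of a fixed parameter network forces many modes to be fast, and Dilworth's theorem [14] gives their number. Second, we construct a parameter varying agent that needs its own state as memory, so that every fast mode must be replaced by a controller state. The construction borrows two familiar ideas: passing to the absolutely convex hull of a matrix semigroup [15], and the projection constant $4/3$ of the hexagon [16].

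Section 2 states the problem, and Section 3 proves the bounds. Section 4 treats a chain with one coupling edge, and Section 5 concludes.

## 2 Problem Formulation and Preliminaries

### 2.1 Interconnection and communication graphs

Two directed graphs without self-loops are given on the nodes $0,\ldots,N$, where node $0$ is the leader. An edge $(j,i)$ of the coupling graph $\mathcal G^\varphi$ means that $j$ acts physically on $i$. An edge $(j,i)$ of the communication graph $\mathcal G^c$ means that $i$ listens to $j$. The leader listens to no one. The in-neighborhoods of $i$ are $N_i^\varphi$ and $N_i^c$.

**Assumption 1.** Every follower is reachable from the leader in $\mathcal G^c$.

This is implied by the spanning tree assumption of [1]. Let $M$ be the $N\times N$ pinned Laplacian. Thus $M_{ii}=|N_i^c|$, $M_{ij}=-1$ for followers $j\in N_i^c$, and all other entries are zero. Put $W=M^{-1}$.

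Under Assumption 1, $M$ is a nonsingular M-matrix, so the eigenvalues of its principal submatrices have positive real parts [17]. The Neumann series for $W$ shows that $W_{ii}\ge 1/M_{ii}$ and, for $i\ne j$,

$$
W_{ij}\ne0\iff j\text{ reaches }i\text{ in }\mathcal G^c. \tag{1}
$$

**Definition 1.** The *width* $\omega$ is the largest size of a set of followers none of which reaches another in $\mathcal G^c$. The number of followers with $N_i^c=\{0\}$ is denoted by $N_0$.

Clearly $N_0\le\omega$.

### 2.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $\|\cdot\|_t$ for the norm of $L_2[0,t]$. A prime denotes transposition, and $B^+=(B'B)^{-1}B'$. Kronecker factors equal to the identity are often omitted. For example, $Me$ means $(M\otimes I)e$. Eigenvalues are counted with algebraic multiplicity.

### 2.3 Problem formulation

The agents are those of [1]:

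$$
\dot x_i=A(\rho(t))x_i+B_1u_i+B_2\sum_{j\in N_i^\varphi}\Delta_{ij}(t)C_{ij}(x_j-x_i),\qquad u_0=0. \tag{2}
$$

Here $x_i\in\mathbb R^n$, the matrix $B_1\in\mathbb R^{n\times p}$ has full column rank, and $A$ is continuous on a compact interval $\Gamma$. The uncertainties are measurable and satisfy $\|\Delta_{ij}(t)\|\le1$. A parameter trajectory has *rate $\nu$*, where $0<\nu\le\infty$, if it is locally Lipschitz, takes values in $\Gamma$ and satisfies $|\dot\rho|\le\nu$.

Let $e_i=x_i-x_0$. Follower $i$ measures $z_i=\sum_{j\in N_i^c}(x_i-x_j)$, so that $z=Me$. We consider protocols

$$
\dot\xi_i=A_i^c(\rho)\xi_i+B_i^c(\rho)z_i,\qquad
u_i=C_i^c(\rho)\xi_i+K_i(\rho)z_i,\qquad \xi_i\in\mathbb R^{r_i}, \tag{3}
$$

whose coefficients are bounded Borel functions. The *order* of (3) is $r=\sum_i r_i$. The protocols of [1] have order zero.

**Problem 1.** Find a protocol (3) under which $(e,\xi)$ is exponentially stable, uniformly over all uncertainties and all parameter trajectories of rate $\nu$.

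For $\xi(0)=0$, a solution bounds the quadratic tracking cost of [1] by a constant times $|e(0)|^2$. We will use the converse principle of Datko [18]: a shift-invariant family of linear systems with uniformly bounded coefficients is uniformly exponentially stable if $\int_0^\infty|x|^2dt\le c|x(0)|^2$ throughout the family. In particular, for $r=0$, Problem 1 is the problem of [1] with a bound that is uniform in $\rho(\cdot)$.

**Assumption 2.** There is a continuous schedule $K(\rho)$ such that, with $A_K=A+B_1K$, the system $\dot x=A_K(\rho)x$ is uniformly exponentially stable at rate $\nu$.

Let $\gamma$ be the worst-case $L_2$ gain from $w$ to $x$ in $\dot x=A_K(\rho)x+w$, and let $\delta=\max_{i,j}\|B_2\|\|C_{ij}\|$.

**Definition 2.** The coupling is *matched* if $\operatorname{im}B_2\subseteq\operatorname{im}B_1$. It is *weak* if

$$
\gamma\delta\le\theta_0:=\big(6N^{3/2}\|M\|\|W\|\big)^{-1}.
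$$

We distinguish three cases and associate a number $r^*$ with each:

$$
r^*=\begin{cases}
p(N-\omega)&\text{(a) weak and matched coupling},\\
p(N-N_0)&\text{(b) weak coupling},\\
pN&\text{(c) matched coupling}.
\end{cases} \tag{4}
$$

The results remain true if $\theta_0$ is replaced by any smaller positive number.

## 3 The Main Results

We first design a protocol of order $r^*$. We then prove the two counts of fast modes and combine them.

### 3.1 Design of a dynamic protocol schedule

Choose a set $S$ of followers that will have no memory. In case (a), take $\omega$ followers none of which reaches another. In case (b), take the $N_0$ followers that listen only to the leader. In case (c), take $S=\emptyset$. Let $F$ contain the other followers, and set

$$
\begin{aligned}
&u_i=W_{ii}K(\rho)z_i, && i\in S,\\
&\dot\xi_i=B_1^+A_K(\rho)z_i,\quad u_i=\kappa(\xi_i-B_1^+z_i), && i\in F.
\end{aligned} \tag{5}
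$$

This protocol is continuous in $\rho$ and has order $p|F|=r^*$.

**Theorem 1.** *Under Assumptions 1 and 2, in each of the cases (a), (b) and (c), the protocol (5) solves Problem 1 for all sufficiently large $\kappa$.*

*Proof:* Write the error dynamics as $\dot e_i=Ae_i+B_1u_i+w_i$, where $w_i$ is the coupling term of agent $i$ minus that of the leader. Then $|w_i|\le3N\delta|e|$. For weak coupling this gives

$$
\gamma\|M\|\,|w|\le|z|/2. \tag{6}
$$

Introduce the variables

$$
\sigma=B_1^+z_F-\xi,\qquad y_F=z_F-B_1\sigma,\qquad y_i=e_i/W_{ii}\quad(i\in S).
$$

By (1) and $e=Wz$, we have $y_S=z_S+Lz_F$, where $L_{ij}=W_{ij}/W_{ii}$. Hence $(y,\sigma)$ is an invertible linear function of $(e,\xi)$. Differentiation gives

$$
\begin{aligned}
\dot\sigma&=-\kappa M_{FF}\sigma+M_{FS}u_S-Kz_F+B_1^+(Mw)_F,\\
\dot y_F&=A_Ky_F+A_KB_1\sigma+(I-B_1B_1^+)(Mw)_F,\\
\dot y_i&=A_Ky_i-B_1K(Lz_F)_i+w_i/W_{ii},\qquad i\in S.
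\end{aligned} \tag{7}
$$

Below, $c$ denotes constants independent of $t$, $\kappa\ge1$, $\rho(\cdot)$ and the uncertainties. Since $-M_{FF}$ is Hurwitz, the first equation yields

$$
\|\sigma\|_t\le c|\sigma(0)|+c\kappa^{-1}(\|y\|_t+\|\sigma\|_t). \tag{8}
$$

We claim that

$$
\|y\|_t\le c(|y(0)|+\|\sigma\|_t). \tag{9}
$$

In case (b), $L=0$ and $w_i/W_{ii}=(Mw)_i$ for $i\in S$. By (6), the term driving $\dot y=A_Ky$ has norm at most $|Mw|+c|\sigma|\le |y|/(2\gamma)+c|\sigma|$. This gives (9).

For matched coupling, $(I-B_1B_1^+)(Mw)_F=0$, so $y_F$ satisfies the bound in (9). This settles case (c). In case (a), use also $1/W_{ii}\le\|M\|$, the inequality $|z|\le|y_S|+c(|y_F|+|\sigma|)$ and (6). They give

$$
\|y_S\|_t\le\tfrac12\|y_S\|_t+c(|y(0)|+\|y_F\|_t+\|\sigma\|_t),
$$

and (9) follows.

For large $\kappa$, (8) and (9) bound the $L_2$ norm of $(y,\sigma)$ by a constant times the norm of its initial value. Datko's principle completes the proof. $\square$

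**Remark 1.** Suppose the coupling is matched and $A_K$ has a constant quadratic Lyapunov function $x'Xx$. Then the static protocol $u_i=-\kappa B_1'Xz_i$ works for large $\kappa$. Indeed, take a positive diagonal $\Omega$ with $\Omega M+M'\Omega>0$ [17], and differentiate $e'(\Omega\otimes X)e$. The control contributes at most $-c\kappa|B_1'Xe|^2$, and every indefinite term contains the factor $B_1'Xe$. This is the mechanism behind [1], and the lower bound must use agents for which it is unavailable.

### 3.2 Fast modes of fixed parameter systems

Fix an integer $q\ge1$. For $a>0$ put $P(s)=(s-a)^q=s^q+\sum_{k<q}P_ks^k$. Consider the error dynamics

$$
\dot m_i^k=m_i^{k+1}+w_i^k\quad(k<q),\qquad
\dot m_i^q=-\sum_{k=1}^qP_{k-1}m_i^k+u_i+w_i^q, \tag{10}
$$

where $m_i^k\in\mathbb R^p$. We abbreviate them as $\dot m_i=A_am_i+bu_i+w_i$.

Close the loop with a constant protocol (3) of order $r$ that measures $(Mm)_i$. Let $\mathcal A$ be the closed-loop matrix, $\chi$ its characteristic polynomial, and $\mathcal T(s)$ the transfer matrix from $w$ to $m$.

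**Lemma 1.** *Let Assumption 1 hold and let $q=3pN+1$. Take a sequence $a\to\infty$ and, for each $a$, a protocol of the same order $r$ that makes $\mathcal A$ Hurwitz. Suppose that $f$ eigenvalues of $\mathcal A$ tend to infinity and the others converge. Let all bounds below be uniform in $a$ and in real $s\ge0$.*

*(a) If the columns of $\mathcal T$ that belong to $w^q$ are bounded, then $f\ge p(N-\omega)$.*

*(b) If all columns of $\mathcal T$ are bounded, then $f\ge p(N-N_0)$.*

*(c) If the columns that belong to $w^q$ tend to zero uniformly in $s$, then $f\ge pN$.*

*Proof:* We may assume $f<pN$. Put $D=\deg\chi$.

**Step 1: structure at $s=a$.** Let $G$ be the $pN\times pN$ transfer matrix from $w^q$ to $m^1$, and let $Z=MG$. When only $w^q$ acts, $m^k=s^{k-1}m^1$. Therefore $u=-\Lambda(s)Mm^1$ for a block diagonal rational matrix $\Lambda$. Since $Pm^1=u+w^q$,

$$
(PW+\Lambda)Z=Z(PW+\Lambda)=I. \tag{11}
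$$

The matrix $Z$ is analytic at $a$, because $\mathcal A$ is Hurwitz. Thus $\Lambda Z=I-PWZ$ is invertible there, and $\Lambda^{-1}=Z(I-PWZ)^{-1}$ exists and is analytic at $a$. Moreover,

$$
Z-\Lambda^{-1}=-P\Lambda^{-1}WZ.
$$

Hence every off-diagonal $p\times p$ block $Z_{ij}$ vanishes to order at least $q$ at $a$.

The transfer matrix $s^{q-1}G$ is strictly proper, so $\chi Z$ is a polynomial of degree at most $D-q$. Consequently,

$$
\chi Z_{ij}/P\ \text{ is a polynomial of degree at most }D-2q\qquad(i\ne j). \tag{12}
$$

**Step 2: passage to the limit.** Let $c_a$ be the product of the negatives of the $f$ divergent eigenvalues. Then $\chi/c_a\to\chi_*$, a polynomial of degree $D-f$ with no positive roots.

The polynomials $\chi Z/c_a$ have bounded degree and are bounded on $[1,2]$, so they converge along a subsequence. Thus $Z(s)\to Z_*(s)$ for $s>0$, where $Z_*$ is rational. Define

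$$
\hat Z=s^{q-1}Z_*,\qquad \hat G=W\hat Z .
$$

These matrices are proper, since $s^{q-1}G$ is a bounded block of $\mathcal T$.

For proper rational functions, write $g\equiv h$ if $g-h=O(s^{-2pN})$ as $s\to\infty$. This congruence respects sums and products. Since $P(s)/P(0)\to1$ for fixed $s$, (12) shows that $\chi_*(Z_*)_{ij}$ has degree at most $D-2q$. Hence $\hat Z_{ij}=O(s^{f-q-1})$, and

$$
\hat Z_{ij}\equiv0\qquad(i\ne j). \tag{13}
$$

**Step 3: a counting inequality.** Write $\det(I+\tau\hat G)=\sum_{k=0}^{pN}g_k(s)\tau^k$. We show that

$$
g_k\equiv0\ \text{ for all }k>k_0\quad\Longrightarrow\quad f\ge pN-k_0. \tag{14}
$$

Let $\mathcal B$ embed the $pN$ coordinates $m^q$ in the closed-loop state space. Then $s^{q-1}G=\mathcal B'(sI-\mathcal A)^{-1}\mathcal B$, and

$$
\chi(s)\det\big(I+(t-s)s^{q-1}G\big)=\det\big(sI-\mathcal A+(t-s)\mathcal B\mathcal B'\big).
$$

On the right, $t$ has replaced $s$ in $pN$ diagonal positions. The degree in $s$ is therefore at most $D-pN$. Divide by $c_a$ and pass to the limit. For each fixed real $t$ we obtain

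$$
\det\big(I+(t-s)\hat G(s)\big)=O(s^{f-pN}).
$$

The terms with $k>k_0$ contribute $O(s^{-pN})$. Hence the same estimate holds for

$$
g(s,t)=\sum_{k\le k_0}g_k(s)(t-s)^k.
$$

This is a polynomial in $t$ of degree at most $k_0$. By interpolation at $k_0+1$ fixed values of $t$, each of its coefficients is $O(s^{f-pN})$. Thus $1=g(s,s)=O(s^{k_0+f-pN})$, which proves (14).

In case (c) we have $\hat G=0$, and (14) with $k_0=0$ gives the claim.

**Step 4: case (a).** For $i\ne j$, the identities (11) contain

$$
P(WZ)_{ij}+\Lambda_iZ_{ij}=0,\qquad P(ZW)_{ii}+Z_{ii}\Lambda_i=I. \tag{15}
$$

Eliminating $\Lambda_i$ gives $Z_{ii}(WZ)_{ij}-(ZW)_{ii}Z_{ij}=-Z_{ij}/P$. The right side tends to zero as $a\to\infty$. With (13), this yields

$$
W_{ij}\hat Z_{ii}\hat Z_{jj}\equiv0\qquad(i\ne j). \tag{16}
$$

Put $X_i=W_{ii}\hat Z_{ii}$. By (13), $\hat G_{ij}\equiv W_{ij}\hat Z_{jj}$. Expand $\operatorname{tr}\hat G^l$ over cyclic sequences of $l$ indices. Each nonconstant sequence contains a factor of the form (16). Therefore

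$$
\operatorname{tr}\hat G^l\equiv\sum_i\operatorname{tr}X_i^l\qquad(l\ge1).
$$

Order the followers by reachability, breaking ties within each strongly connected component by index. The largest antichain of this partial order has size $\omega$. By Dilworth's theorem [14], the followers can be partitioned into $\omega$ chains. By (1) and (16), $X_iX_j\equiv0$ whenever $j$ precedes $i$ in a chain.

For a chain $\mathcal C$, let $X_{\mathcal C}=\sum_{i\in\mathcal C}X_i$. Every nonconstant cyclic sequence in $\mathcal C$ has a descent, so

$$
\operatorname{tr}X_{\mathcal C}^l\equiv\sum_{i\in\mathcal C}\operatorname{tr}X_i^l.
$$

Thus all powers of $\hat G$ and of the $p\omega\times p\omega$ matrix $\operatorname{diag}(X_{\mathcal C})$ have congruent traces. Newton's identities give $g_k\equiv0$ for $k>p\omega$, and (14) proves (a).

**Step 5: case (b).** Let only $w^1=W\tilde w$ act, and let $Y$ be the transfer matrix from $\tilde w$ to $Mm^1$. Equations (10) give

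$$
m^q=s^{q-2}(sm^1-w^1),\qquad u=Pm^1-\frac{P-P(0)}{s}\,w^1.
$$

As in Step 2, $Y\to Y_*$ along a subsequence. The first identity shows that $s^{q-2}(sY-I)$ is uniformly bounded. Since $q-2\ge2pN$, we get $sY_*\equiv I$.

If $\tilde w$ is supported at $j\ne i$, then $(Mm^k)_i=s^{k-1}(Mm^1)_i$, so $u_i=-\Lambda_i(Mm^1)_i$ still holds. Therefore

$$
P(WY)_{ij}-\frac{P-P(0)}s\,W_{ij}I+\Lambda_iY_{ij}=0.
$$

Multiply on the left by $Z_{ii}$, use the second identity in (15), divide by $P$, and let $a\to\infty$. The result is

$$
\hat Z_{ii}(WY_*)_{ij}=(\hat ZW)_{ii}(Y_*)_{ij}.
$$

Multiplying by $s$ gives $W_{ij}\hat Z_{ii}\equiv0$. By (1), $\hat Z_{ii}\equiv0$ for every follower that listens to another follower. Hence all but $pN_0$ columns of $\hat G$ are congruent to zero. Now (14) applies with $k_0=pN_0$. $\square$

### 3.3 Fast modes of parameter varying systems

We now embed (10) in a parameter varying agent. Let $\varepsilon_1,\ldots,\varepsilon_6$ be the standard basis of $\mathbb R^6$, and put

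$$
\beta=\varepsilon_1+\varepsilon_2+\varepsilon_3,\qquad
\bar\beta=\varepsilon_4+\varepsilon_5+\varepsilon_6.
$$

Let $\mathcal V$ be the set of nonzero $v\in\{0,\pm1\}^6$ with $v'\beta=0$. Let $\mathcal E$ be the set of matrices $\varepsilon_jv'$ with $1\le j\le6$ and $v\in\mathcal V$. Those with $v_j=1$ are idempotent, and we list them as $\Pi_1,\ldots,\Pi_h$. On $\Gamma=[-h,1]$ define the continuous function

$$
H(\rho)=\begin{cases}
\sin^2(\pi\rho)\,(\Pi_k-I),&\rho\in[-k,-k+1],\quad 1\le k\le h,\\[2mm]
\rho\begin{bmatrix}-I_3&0\\ I_3&0\end{bmatrix},&\rho\in[0,1].
\end{cases}
$$

Each $H(\rho)$ is a nonnegative multiple of $\Pi-I$ for a matrix $\Pi$ whose induced $\ell_1$ norm is at most one. Hence the $\ell_1$ norm does not increase along $\dot x=H(\rho(t))x$, whatever the trajectory $\rho(\cdot)$.

Let $J$ be the block companion matrix obtained from (10) with $(s+1)^q$ in place of $P$. Choose $k_a$ so that $A_a+bk_a=J$. For $\mu>0$, define an agent of dimension $n=6pq$ by

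$$
B_1=\beta\otimes b,\qquad K=\varepsilon_1'\otimes k_a,\qquad
A(\rho)=\mu H(\rho)\otimes I+I_6\otimes J-B_1K. \tag{17}
$$

A transition matrix of $A_K$ over a time $t$ is the Kronecker product of an $\ell_1$ contraction and $e^{tJ}$. Thus the constant gain $K$ satisfies Assumption 2 at every rate, with

$$
\gamma\le\bar\gamma:=\sqrt6\int_0^\infty\|e^{tJ}\|\,dt. \tag{18}
$$

This bound is independent of $a$ and $\mu$.

Apply a protocol (3), and let $\mathcal W$ be the subspace on which $e_i=\beta\otimes m_i$ for all $i$, with $\xi$ arbitrary. When $\rho=0$ and $\Delta=0$, this subspace is invariant. The dynamics on it are those of (10) with $w=0$, under a constant protocol of the same order. We again denote their matrix by $\mathcal A$.

**Lemma 2.** *Given $N$, $p$ and $q$, there are finite constants $\mu,\nu_1,\varrho>0$ with the following property for every $a>0$. Suppose that a protocol of order $r<pN$ makes the network of agents (17), with $\Delta=0$, uniformly exponentially stable at rate $\nu_1$. Then $\mathcal A$ has at most $r$ eigenvalues of modulus greater than $\varrho$.*

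*Proof:* Put $\alpha=0.99$, $d=pqN$ and $\mathbf J=I_N\otimes J$. A *loop* is a Lipschitz parameter trajectory on a finite interval that starts and ends at $0$.

**Step 1: choice of the loops.** For $\rho\le0$, the system $\dot x=H(\rho)x$ acts on the quotient $\mathcal X=\mathbb R^6/\operatorname{span}\beta$. A loop in $[-h,0]$ can approximate any product of two matrices $\Pi_k$ arbitrarily well. It does so by moving quickly and pausing for long times at the midpoints of the corresponding intervals.

Up to sign, every $\varepsilon_jv'\in\mathcal E$ is such a product. To see this, choose $k$ with $v_k\ne0$, and choose $\tilde v\in\mathcal V$ with $\tilde v_j=1$ and $\tilde v_k\ne0$. Then $(\varepsilon_j\tilde v')(v_k\varepsilon_kv')=\pm\varepsilon_jv'$.

The set $\mathcal E$ spans the linear maps on $\mathcal X$, so its absolutely convex hull $\mathcal K$ is a neighborhood of zero in that space. We can therefore choose finitely many loops in $[-h,0]$ such that the absolutely convex hull $\mathcal K_1$ of their transition maps on $\mathcal X$ satisfies $\mathcal K\subseteq\mathcal K_1+(1-\alpha)\mathcal K$. Comparing support functions gives

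$$
\alpha\mathcal K\subseteq\mathcal K_1. \tag{19}
$$

Choose one further loop, in $[0,1]$, with $\exp(-\int\rho\,dt)=1-\alpha$. Its transition matrix $T$ on $\mathbb R^6$ satisfies

$$
T\varepsilon_j=(1-\alpha)\varepsilon_j+\alpha\varepsilon_{3+j},\qquad j=1,2,3. \tag{20}
$$

By adding pauses at $0$, give all these loops a common duration $t_0$.

The matrices $e^{t\mathbf J}$, $t\ge0$, span the algebra $\mathbb C[\mathbf J]$. Their complex absolutely convex hull contains $I$ and a neighborhood of zero in this algebra. It therefore contains $\alpha\mathcal O$ for some open neighborhood $\mathcal O$ of $I$ in the algebra.

Choose $\mu$ so large that $V=e^{\mathbf Jt_0/\mu}$ satisfies $V^{-1}\in\mathcal O$. Run all the chosen loops $\mu$ times faster, and let $\nu_1$ bound their rates.

**Step 2: a bounded semigroup.** Fix a protocol as in the statement. Consider the closed-loop transition matrices along all loops of rate $\nu_1$. They form a semigroup containing $I$, and stability makes it bounded. Its closed complex absolutely convex hull $\mathcal H$ is also a bounded semigroup. Hence

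$$
\text{no element of }\mathcal H\text{ has an eigenvalue of modulus greater than }1. \tag{21}
$$

After complexifying and reordering coordinates, the state space is $(\mathbb C^6\otimes\mathbb C^d)\oplus\mathbb C^r$, and $\mathcal W=(\beta\otimes\mathbb C^d)\oplus\mathbb C^r$. The closed-loop matrix differs from

$$
\big(\mu H(\rho)\otimes I+I\otimes\mathbf J\big)\oplus0
$$

by a matrix whose range lies in $\mathcal W$.

Say that an element of $\mathcal H$ *realizes* a map if it preserves $\mathcal W$ and induces that map on the quotient $\mathcal X\otimes\mathbb C^d$. Combinations of pauses at $0$ realize $\alpha I\otimes V_1$ for every $V_1\in\mathcal O$. By (19), the map $\alpha E\otimes V$ is realized for every $E\in\mathcal E$. Taking products, we find that

$$
\alpha^2E\otimes I\ \text{ is realized for every }E\in\mathcal E. \tag{22}
$$

**Step 3: erasing the fast modes.** Suppose that $\mathcal A$ has eigenvalues $\lambda_1,\ldots,\lambda_{r+1}$ of modulus greater than $\varrho$. Their real parts are negative. Let $\mathcal A_0$ be the full closed-loop matrix at $\rho=0$. Put $\tau=\varrho^{-1/2}$ and

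$$
U=\frac1\tau\int_0^\tau e^{t\mathcal A_0}dt,\qquad
\vartheta_l=\frac{e^{\lambda_l\tau}-1}{\lambda_l\tau},\qquad
\mathcal F_0=\prod_{l=1}^{r+1}\frac{U-\vartheta_lI}{1+|\vartheta_l|}.
$$

Then $\mathcal F_0\in\mathcal H$. The matrix $\mathcal A$ has an invariant subspace of dimension $r+1$ with eigenvalues $\lambda_l$, and on it $U$ has eigenvalues $\vartheta_l$. By the Cayley–Hamilton theorem, $\mathcal F_0$ annihilates this subspace. Since $\dim\mathcal W=d+r$, we get $\dim\mathcal F_0\mathcal W\le d-1$.

The matrix $\mathcal F_0$ realizes $I\otimes V_0$ for some $V_0\in\mathbb C[\mathbf J]$. It has at most $pN$ factors, and $|\vartheta_l|\le2\varrho^{-1/2}$. Hence $V_0\to I$ as $\varrho\to\infty$, uniformly in $a$ and in the protocol. Fix $\varrho$ so large that $V_0^{-1}V^{-1}\in\mathcal O$ always holds.

Multiply $\mathcal F_0$ on the right by a realization of $\alpha I\otimes V_0^{-1}V^{-1}$. This gives $\mathcal F\in\mathcal H$ such that

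$$
\mathcal F\text{ realizes }\alpha I\otimes V^{-1},\qquad \dim\mathcal F\mathcal W\le d-1. \tag{23}
$$

**Step 4: an expanding direction.** Let $\Phi\in\mathcal H$ be the closed-loop transition matrix along the chosen loop in $[0,1]$. Along this loop the larger subspace $\mathcal W_1=\mathcal W+\bar\beta\otimes\mathbb C^d$ is invariant. Modulo $\mathcal W_1$, the matrix $\Phi$ acts as $T\otimes V$.

For $j=1,2,3$, put $v^{(j)}=2\varepsilon_{3+j}-\bar\beta\in\mathcal V$. For $\ell\in\mathbb C^d$, define the following functionals, which ignore $\xi$:

$$
\phi=\varepsilon_4'\otimes\ell',\qquad
\psi_j=(v^{(j)})'\otimes\ell',\qquad
\psi=-\tfrac13\bar\beta'\otimes\ell'.
$$

By (23), requiring $\psi\Phi\mathcal F$ to vanish on $\mathcal W$ imposes at most $d-1$ linear conditions on $\ell$. Choose $\ell\ne0$ that satisfies them.

Using (22), let $E_j$ realize $\alpha^2\varepsilon_j\varepsilon_4'\otimes I$, and let $D_j$ realize $\alpha^2\varepsilon_4(v^{(j)})'\otimes I$. Then $\phi D_j=\alpha^2\psi_j$. Since $\varepsilon_1+\varepsilon_2+\varepsilon_3=\beta$, the range of $E_1+E_2+E_3$ lies in $\mathcal W$. Thus

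$$
\sum_{j=1}^3\psi\Phi\mathcal FE_j=0.
$$

The functional $\psi_j-\psi=(2\varepsilon_{3+j}-\tfrac23\bar\beta)'\otimes\ell'$ vanishes on $\mathcal W_1$. Hence (20) and (23) give

$$
(\psi_j-\psi)\Phi\mathcal FE_j
=\alpha^3\big[(2\varepsilon_{3+j}-\tfrac23\bar\beta)'T\varepsilon_j\big]\phi
=\tfrac43\alpha^4\phi.
$$

Combining these identities, we obtain

$$
\phi\cdot\frac13\sum_{j=1}^3D_j\Phi\mathcal FE_j=\frac43\alpha^6\phi .
$$

The averaged matrix belongs to $\mathcal H$, and $\frac43\alpha^6>1$. This contradicts (21). $\square$

### 3.4 The lower bound

We can now prove the principal result.

**Theorem 2.** *Let $\mathcal G^c$ satisfy Assumption 1, and let $p\ge1$, $0<\nu\le\infty$ and $0<\theta\le\theta_0$. In each of the cases (a), (b) and (c) there is a system (2), with $n=6p(3pN+1)$ and a complete coupling graph, that has the following properties.*

1. *Assumption 2 holds with one constant gain at every rate.*
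2. *In cases (a) and (b), $\gamma\delta\le\theta$. In cases (a) and (c), the coupling is matched.*
3. *No protocol (3) of order less than $r^*$ solves Problem 1 at rate $\nu$.*

*Consequently, in each case, $r^*$ is the least order that suffices for all systems with $p$ inputs that satisfy Assumption 2.*

*Proof:* Take the agent (17) with $q=3pN+1$ and the constants of Lemma 2. It is enough to treat $\nu=\nu_1$. Rescaling the variable $\rho$ gives any other finite positive rate, and a solution at infinite rate is a solution at rate $\nu_1$.

Set $C_{ij}=\delta I$ on every edge, and choose the remaining data as follows.

| Case | $B_2$ | $\delta$ |
|---|---|---|
| (a) | $B_1/\sqrt3$ | $\theta/\bar\gamma$ |
| (b) | $I$ | $\theta/\bar\gamma$ |
| (c) | $B_1/\sqrt3$ | $a$ |

Then $\|B_2\|=1$, and properties 1 and 2 follow from (18).

Suppose that property 3 fails for arbitrarily large $a$. Pass to a sequence along which the order $r<r^*$ is constant, $f$ eigenvalues of $\mathcal A$ tend to infinity, and the others converge. Lemma 2 gives $f\le r$.

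To apply Lemma 1, fix $\rho=0$ and activate a single coupling edge $(j,i)$ with $i\ge1$. Let $\Theta$ be a $pq\times pq$ matrix whose only nonzero entry is $t$, in position $(k,l)$, with $|t|\le\delta/2$. In cases (a) and (c), restrict $k$ to the coordinates of $m^q$. There is then an admissible constant $\Delta_{ij}$ with

$$
B_2\Delta_{ij}C_{ij}=\beta\varepsilon_1'\otimes\Theta .
$$

Namely, take $\delta^{-1}\beta\varepsilon_1'\otimes\Theta$ in case (b), and $\sqrt3\,\delta^{-1}\varepsilon_1'\otimes b'\Theta$ in the other cases.

This coupling preserves $\mathcal W$ and adds $w_i=\Theta(m_j-m_i)$ to (10), where $m_0=0$. It multiplies $\chi(s)$ by

$$
1-t\,[\mathcal T_{ji}(s)-\mathcal T_{ii}(s)]_{lk},\qquad \mathcal T_{0i}:=0.
$$

By robust stability, this factor cannot vanish for real $s\ge0$ and $|t|\le\delta/2$. The bracketed entry therefore has modulus at most $2/\delta$.

Take first $j=0$ and then any other $j$. It follows that every entry of $\mathcal T(s)$ in the permitted columns has modulus at most $4/\delta$. The corresponding part of Lemma 1 now gives $f\ge r^*$, which contradicts $f\le r<r^*$.

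Thus property 3 holds for all sufficiently large $a$. The last assertion follows from Theorem 1. $\square$

**Remark 2.** Lemma 2 uses the dependence of the protocol on the parameter only through the fact that concatenating loops multiplies their transition matrices. Theorem 2 therefore remains valid if the coefficients in (3) are bounded Borel functions of $(\rho,\dot\rho)$.

**Remark 3.** The bounds are worst-case statements. The agents have a large unstable open-loop eigenvalue $a$, whose required size we have not estimated. Weakness of the coupling is measured against the closed-loop gain $\gamma$, which does not depend on $a$.

## 4 Example

The communication graph in the example of [1] contains a directed path through all twenty followers, and only the first listens to the leader alone. Thus $\omega=N_0=1$, and the worst-case order under weak coupling is $19p$. By contrast, suppose that follower 1 listens only to the leader and all other followers listen only to follower 1, with $N\ge2$. Then weak matched coupling requires $p$ states, whereas general weak coupling requires $p(N-1)$.

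On a chain, the lower bound needs neither large agents nor many couplings. Let $\mathcal G^c$ be $0\to1\to\cdots\to N$, and take the six-state agent (17) with $p=q=1$ and $\mu$ as in Lemma 2. Let the only coupling edge be $(N,0)$, so that the last follower acts on the leader. Put $B_2=B_1/\sqrt3$ and $C_{0N}=\delta I$.

**Proposition 1.** *Fix $0<\delta\le\theta_0/\bar\gamma$ and $\nu\ge\nu_1$. For all sufficiently large $a$, the least order of a protocol (3) that solves Problem 1 for this network is $N-1$. If the coupling edge is removed, the least order is zero.*

*Proof:* Without the coupling, $u_i=Kz_i$ produces a cascade of copies of $\dot x=A_K(\rho)x$, which is uniformly exponentially stable. With the coupling, Theorem 1 gives order $N-1$.

Suppose that a protocol of order $r\le N-2$ works. Use the notation $G$ and $\Lambda$ from the proof of Lemma 1, now with $P=s-a$ and proper scalar $\Lambda_i$. Let $\mathbf 1$ be the vector of ones, and put $g=(G\mathbf 1)_N$.

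The coupling can produce $w=t\,m_N\mathbf 1$ for any $|t|\le\delta/2$. As in Theorem 2, this gives $|g(s)|\le2/\delta$ for real $s\ge0$.

Solving the bidiagonal system $(P+\Lambda M)(\mathbf 1-PG\mathbf 1)=\Lambda M\mathbf 1$ gives

$$
1-Pg=\prod_{i=1}^N\frac{\Lambda_i}{P+\Lambda_i}=O(s^{-N}).
$$

Since $\deg\chi=N+r$, the polynomial $\eta=\chi(1-Pg)$ has degree at most $r$. It satisfies $\eta(a)=\chi(a)$. The coefficients of $\chi$ are positive, so for $a\ge1$ we have $|\eta|\le\chi(1)(1+2a/\delta)$ on $[0,1]$. Polynomial interpolation then gives

$$
\chi(a)\le c\,a^{r+1}\chi(1),
$$

where $c$ is independent of $a$ and of the protocol.

On the other hand, every root $\lambda$ of $\chi$ has negative real part, so $|a-\lambda|\ge\max\{a,|1-\lambda|\}$. By Lemma 2, at least $N$ roots have modulus at most $\varrho$. Hence

$$
\chi(a)\ge\Big(\frac a{1+\varrho}\Big)^N\chi(1).
$$

Since $r+1<N$, the two inequalities are incompatible for large $a$. $\square$

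## 5 Conclusions

The quadratic hypothesis of [1] can be replaced by stabilizability of one agent at the given rate, provided the coupling is weak or matched. For linear gain-scheduled protocols with the same measurements, the worst-case price is exactly the number of controller states in (4), on every communication graph rooted at the leader. One integrator per input at suitably chosen followers attains this number, and no other allocation of states or choice of gains improves on it.

The lower bound does not cover nonlinear protocols, explicitly time-dependent protocols, or protocols that exchange controller states. We have also not determined the exact order for a general prescribed sparse coupling graph, or for agents of fixed dimension on a general communication graph.
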